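# Inexact Quasi-convex Optimization without Function Values: A Complexity Threshold at Twice the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact subgradient method for quasi-convex optimization uses only unit $\epsilon$-quasi-subgradients, but its guarantee concerns the best iterate, which is selected by evaluating the objective. We ask what can be guaranteed when function values are unavailable. Let the objective be Hölder continuous of order $p$ with modulus $L$, let the feasible set have diameter at most $D$, and put $\kappa=LD^p/\epsilon$. For every fixed $\lambda$, we determine, up to logarithmic factors, the dimension-free number of oracle calls that a deterministic method needs to guarantee an error below $\lambda\epsilon$. This number is infinite for $\lambda\le1$, of order $\kappa^{3/p}$ for $1<\lambda\le2$, and of order $\kappa^{2/p}$ for $\lambda>2$. With function values, the order is $\kappa^{2/p}$ for every $\lambda>1$. The inexact subgradient method itself attains no fixed $\lambda$ with diminishing stepsizes: its iterates and their weighted averages can both have errors of order $\kappa^{1/(1+p)}\epsilon$.

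## 1 Introduction

Quasi-convex functions describe ordinal objectives, such as preferences in economics, for which a direction of improvement may be observable although a numerical value is not. Subgradient methods suit such objectives, since they use only normals to sublevel sets; see Kiwiel [8]. We consider the problem
$$
\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}
$$
where $X\subseteq\mathbb R^n$ is nonempty, compact and convex with diameter at most $D$, and $f:\mathbb R^n\to\mathbb R$ is quasi-convex and satisfies, for some $p\in(0,1]$ and $L>0$,
$$
|f(x)-f(y)|\le L\|x-y\|^p\quad\text{for all }x,y\in\mathbb R^n. \tag{1.2}
$$
The optimal value is denoted by $f^*$. Given $\epsilon>0$, the $\epsilon$-quasi-subdifferential of $f$ at $x$ is
$$
\partial^*_\epsilon f(x):=\{g:\langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)-\epsilon\}.
$$
The following method goes back to Hu, Yang and Sim [7]. Here $\mathbf S$ is the unit sphere and $\mathbb P_X$ is the projection onto $X$.

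**Algorithm 1.1.** Given $x_1\in X$ and stepsizes $v_k>0$, take any $g_k\in\partial^*_\epsilon f(x_k)\cap\mathbf S$ and set $x_{k+1}:=\mathbb P_X(x_k-v_kg_k)$.

Hu, Li and Yu [6] established its iteration complexity. With $v_k\equiv D/\sqrt T$, their Theorem 4.5(i) gives
$$
\min_{1\le k\le T}f(x_k)\le f^*+\epsilon+LD^pT^{-p/2}. \tag{1.3}
$$
The algorithm never evaluates $f$, yet selecting the best iterate in (1.3) requires comparing function values. Moreover, the oracle may return any direction once $f(x_k)\le\inf f+\epsilon$, without signalling that this has happened. It is therefore natural to ask whether a point with error close to $\epsilon$ can be identified from the directions alone, and at what cost.

We call a method *value-free* if it is deterministic, knows $X,p,L,\epsilon$, and learns about $f$ only by submitting points $x$ and receiving arbitrary elements of $\partial^*_\epsilon f(x)\cap\mathbf S$. Let $Q_\lambda$ be the least $T$ such that, for every $n$ and $X$, some value-free method with $T$ oracle calls always returns $z\in X$ with $f(z)<f^*+\lambda\epsilon$. By scaling, $Q_\lambda$ depends on $L,D,\epsilon$ only through
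$$
\kappa:=LD^p/\epsilon .
$$
Our main result answers the question for every $\lambda$.

**Theorem 1.1.** *Fix $p\in(0,1]$ and $\lambda>0$. There exist $c,C>0$ such that the following assertions hold for all sufficiently large $\kappa$.*

(i) *If $\lambda\le1$, then $Q_\lambda=\infty$.*

(ii) *If $1<\lambda\le2$, then $c\,\kappa^{3/p}\le Q_\lambda\le C\kappa^{3/p}\ln\kappa$.*

(iii) *If $\lambda>2$, then $c\,\kappa^{2/p}\le Q_\lambda\le C\kappa^{2/p}\ln^4\kappa$.*

In view of (1.3), the absence of function values raises the exponent from $2/p$ to $3/p$ exactly when $1<\lambda\le2$. Assertion (i) is elementary and the lower bound in (iii) is classical [9]. To our knowledge, both bounds in (ii) and the upper bound in (iii) are new. The upper bounds count oracle calls only; the methods attaining them do not run in polynomial time.

The closest earlier results use stronger information or convexity. Under weak sharp minima, [6, Theorem 4.6] bounds the distance from the iterates to the solution set, but each estimate allows the alternative that some iterate is $\epsilon$-optimal, and that iterate is not identified. For convex objectives and exact subgradients, Zamani and Glineur [13] and Takezawa and Gorbunov [11] showed that the last iterate of the normalized method can match the rate of the best iterate. Gösgens and Van Parys [5] studied additive subgradient errors for convex objectives. Scheinberg and Xiong [10] dispense with function values but retain the best point through comparisons. In a discrete setting, Ajtai et al. [1] found a trade-off between the tolerated multiple of the noise and the number of imprecise comparisons needed for selection.

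Section 2 contains two preliminary lemmas. Section 3 develops a framework for approaching a convex set inside which the oracle is unreliable. Section 4 applies it to problem (1.1), proves the lower bounds, and examines Algorithm 1.1.

## 2 Notations and preliminary results

We write $[t]_+:=\max\{t,0\}$, and $\mathbb B(x,r)$ denotes the closed Euclidean ball. For a subspace $V$, the orthogonal projection onto $V^\perp$ is denoted by $\Pi$.

Condition (1.2) is stronger than the Hölder condition of [6], which is imposed only at the minimizers. It extends [6, Lemma 4.1] to arbitrary reference points.

**Lemma 2.1.** *Let $\delta>0$ and $g\in\partial^*_\epsilon f(x)\cap\mathbf S$. If $f(x)>f(y)+\epsilon+L\delta^p$, then $\langle g,x-y\rangle\ge\delta$.*

*Proof.* By (1.2), $f(y+\delta g)<f(x)-\epsilon$. Hence $\langle g,y+\delta g-x\rangle\le0$. ∎

We shall work on sets that may be long in a few directions and are thin in all others. On such sets, a truncated version of the mean is needed.

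**Definition 2.1.** Let $R\ge27$, $\rho\ge\ln R$, and let $V\subseteq\mathbb R^n$ be a subspace of dimension $d\ge0$. A compact convex set $Z\ni0$ is *of type $(R,V,\rho)$* if $\|x\|\le R$ and $\|\Pi x\|\le\rho$ for all $x\in Z$. In this case, put
$$
H:=24(\rho+d\ln R),\qquad \psi(t):=1-\min\{[2-t]_+,H\}.
$$
A point $z\in Z$ is a *center* of finitely many points $y_i\in Z$ with weights $\mu_i\ge0$ if
$$
\sum_i\mu_i\,\psi(\langle g,z-y_i\rangle)\le0\quad\text{for each }g\in\mathbf S. \tag{2.1}
$$

The next proof discards outliers by means of a determinant, in the spirit of Dunagan and Vempala [3].

**Lemma 2.2.** *If $Z$ is of type $(R,V,\rho)$, then the centers of any finite weighted family in $Z$ form a nonempty compact convex set.*

*Proof.* Since $\psi$ is continuous and nondecreasing, each inequality in (2.1) restricts $\langle g,z\rangle$ to a closed interval. It remains to prove existence. If all weights vanish, every point is a center. We may therefore assume that $\mu_i>0$ and $\sum_i\mu_i=1$.

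Let $\nu:=H/4$. For $z\in Z$ and $\omega_i\in[0,1]$, define
$$
S(\omega,z):=\sum_i\mu_i\omega_i(y_i-z)(y_i-z)^\top,\qquad
G(\omega,z):=\ln\det\Big(I+\frac{S(\omega,z)}{\nu}\Big)+\nu\sum_i\mu_i(1-\omega_i).
$$
Let $(\omega,z)$ minimize $G$. The eigenvalues of $S(\mathbf 1,0)$ are at most $R^2$, and its $n-d$ smallest eigenvalues sum to at most $\sum_i\mu_i\|\Pi y_i\|^2\le\rho^2$. Consequently,
$$
G(\omega,z)\le G(\mathbf 1,0)\le d\ln(1+R^2/\nu)+\rho^2/\nu\le2d\ln R+\rho\le\nu/2,
$$
and so $\sum_i\mu_i\omega_i\ge\frac12$. Replacing $z$ by the mean of the $y_i$ with weights $\mu_i\omega_i$ does not increase $S$ in the semidefinite order. We may thus assume that $z$ is this mean.

If $\omega_i>0$, then $\partial G/\partial\omega_i\le0$, that is,
$$
(y_i-z)^\top(\nu I+S(\omega,z))^{-1}(y_i-z)\le\nu. \tag{2.2}
$$
Fix $g\in\mathbf S$ and put
$$
u_i:=\langle g,y_i-z\rangle,\qquad M:=\max_{i:\,\omega_i>0}|u_i|,\qquad \tau:=\sum_i\mu_i\omega_i[u_i]_+ .
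$$
Since $\sum_i\mu_i\omega_iu_i=0$, we have $\sum_i\mu_i\omega_i|u_i|=2\tau$. Then (2.2) and the Cauchy–Schwarz inequality yield
$$
M^2\le\nu\Big(\nu+\sum_i\mu_i\omega_iu_i^2\Big)\le\nu^2+2\nu M\tau. \tag{2.3}
$$

Inequality (2.1) says that $E:=\sum_i\mu_i\min\{[u_i+2]_+,H\}\ge1$. If $M\le3\nu$, then $u_i+2\le H$ whenever $\omega_i>0$, and hence $E\ge\sum_i\mu_i\omega_i(u_i+2)\ge1$. If $M>3\nu$, then (2.3) gives $\tau\ge4M/(9\nu)$. In this case $\min\{[u_i]_+,H\}\ge(3\nu/M)[u_i]_+$ whenever $\omega_i>0$, so $E\ge3\nu\tau/M\ge\frac43$. ∎

## 3 A unified framework for value-free methods

In this section, an oracle returns a vector $g\in\mathbf S$ at each query $x\in Z$. We assume two conditions.

**(H1)** The set $Z$ is of type $(R,V,\rho)$, and these data are known.

**(H2)** There exist an unknown nonempty compact convex set $K\subseteq Z$ and an unknown point $y^*\in Z$ such that $\langle g,x-y^*\rangle\ge2$ whenever $x\in Z\setminus K$.

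Nothing is assumed about the answers inside $K$. The goal is to return a point near $K$.

### 3.1 The algorithm

The method maintains many weighted guesses of a half-space that misses $K$. Each guess runs its own subgradient sequence, using only the queries in its half-space. A correct guess gains weight from such queries, while the total weight never increases. Hence few queries can lie in any half-space that is well separated from $K$.

Three ingredients come from online learning: experts that may abstain [4], experts indexed by the mistakes of a learning rule [2], and predictions chosen through a fixed-point condition [12].

We first fix two finite sets. Let $\mathcal Y\subseteq Z$ be a maximal set of points whose projections onto $V$ are more than $1$ apart. Each point of $Z$ has squared distance at most $1+4\rho^2\le5\rho^2$ from $\mathcal Y$. Let $\mathcal H$ consist of the affine functions $\langle u,\cdot\rangle+c$, where $u$ belongs to a smallest $1/R$-net of $V\cap\mathbb B(0,32)$ and $c$ is an integer with $|c|\le33R$. Volume comparison in $V$ gives
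$$
|\mathcal Y|\,|\mathcal H|\le(1+2R)^d(1+64R)^d(1+66R)\le R^{5d+3}. \tag{3.1}
$$
For $\sigma\in\{-1,0,1\}^T$, let $|\sigma|$ be the number of its nonzero entries.

**Algorithm 3.1.** Let $T\ge2$. For each index $i=(y,h,\sigma)\in\mathcal Y\times\mathcal H\times\{-1,0,1\}^T$, initialize
$$
y_1^i:=y,\qquad h_1^i:=h,\qquad W_1^i:=(2T)^{-|\sigma|}.
$$
For $k=1,\dots,T$, perform the following steps.

1. Put $s_k^i(x):=\min\{1,[h_k^i(x)]_+\}$ if $\sigma_k=0$, and $s_k^i(x):=0$ otherwise. Select $x_k\in Z$ that is a center of the points $y_k^i$ with weights $W_k^is_k^i(x_k)$.
2. Query $x_k$ and receive $g_k$. For each $i$, with $s:=s_k^i(x_k)$ and $t:=\langle g_k,x_k-y_k^i\rangle$, set
$$
\begin{aligned}
y_{k+1}^i&:=\mathbb P_Z\big(y_k^i-s[2-t]_+\,g_k\big),\\
W_{k+1}^i&:=W_k^i\Big(1+\frac{s\,\psi(t)}{2H}\Big),\\
h_{k+1}^i&:=h_k^i+\sigma_k\rho^{-2}\langle\Pi x_k,\cdot\rangle .
\end{aligned}
$$

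Return a center $z$ of $x_1,\dots,x_T$ with equal weights. Ties are resolved lexicographically.

**Lemma 3.1.** *Algorithm 3.1 is well defined, and $0<W_k^i\le e^H$ for all $i$ and $k$.*

*Proof.* The weights remain positive because $\psi>-H$. Associate with $x\in Z$ the set of centers of the $y_k^i$ with weights $W_k^is_k^i(x)$. This mapping has nonempty convex values by Lemma 2.2, and its graph is closed by the continuity of $s_k^i$ and $\psi$. Kakutani's theorem provides a fixed point $x_k$.

By (2.1) with $g=g_k$, the total weight does not increase. By (3.1), its initial value satisfies
$$
|\mathcal Y|\,|\mathcal H|\,(1+1/T)^T\le\exp\big(1+(5d+3)\ln R\big)\le e^H. \qquad ∎
$$

### 3.2 Iteration complexity

For $w\in\mathbf S$ and $r>0$, write
$$
\ell_w(x):=\langle w,x\rangle-\max_{y\in K}\langle w,y\rangle,\qquad N(w,r):=\#\{k\le T:\ell_w(x_k)\ge r\}.
$$

**Theorem 3.1.** *Under (H1) and (H2), Algorithm 3.1 has the following properties.*

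(i) *For each $w\in\mathbf S$ and $r\ge\frac14$,*
$$
N(w,r)\le7H^2+\frac{H^3\ln(2T)}{r^2}.
$$

(ii) *If $T\ge15H^3\ln(2T)$, then $\operatorname{dist}(z,K)<2$.*

*Proof.* (i) Fix a completed run, $w$ and $r$. We construct one index $i=(y,h,\sigma)$ and omit it from the notation.

Choose $y\in\mathcal Y$ with $\|y-y^*\|^2\le5\rho^2$. Put $\theta^*:=8\Pi w/r$. The affine function $8\ell_w/r-4-\langle\theta^*,\cdot\rangle$ has its gradient in $V\cap\mathbb B(0,32)$, and its constant term is at most $32R+4\le33R$ in absolute value. Some $h\in\mathcal H$ therefore approximates it within $2$ on $Z$. For $x\in Z$, it follows that
$$
h(x)+\langle\theta^*,x\rangle\le-2\ \text{ if }x\in K,\qquad
h(x)+\langle\theta^*,x\rangle\ge2\ \text{ if }\ell_w(x)\ge r. \tag{3.2}
$$

For the fixed run, $h_k$ depends only on $h$ and $\sigma_1,\dots,\sigma_{k-1}$. We can thus define recursively
$$
\sigma_k:=\begin{cases}-1,&\text{if }x_k\in K\text{ and }h_k(x_k)>0,\\ 1,&\text{if }\ell_w(x_k)\ge r\text{ and }h_k(x_k)<1,\\ 0,&\text{otherwise.}\end{cases}
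$$
The usual perceptron argument bounds $|\sigma|$. Write $h_k=h+\langle\theta_k,\cdot\rangle$, where $\theta_k\in V^\perp$ and $\theta_1=0$. If $\sigma_k\ne0$, then (3.2) gives $\sigma_k\langle\theta^*-\theta_k,\Pi x_k\rangle\ge1$, and so
$$
\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2-2\rho^{-2}+\rho^{-2}.
$$
Consequently,
$$
|\sigma|\le\rho^2\|\theta^*\|^2\le64\rho^2/r^2. \tag{3.3}
$$

Abbreviate $s_k(x_k)$ to $s_k$. By construction, $s_k=0$ if $x_k\in K$, while $s_k=1$ if $\ell_w(x_k)\ge r$ and $\sigma_k=0$. Hence
$$
N(w,r)\le|\sigma|+\sum_{k=1}^Ts_k. \tag{3.4}
$$
Put $t_k:=\langle g_k,x_k-y_k\rangle$ and $q_k:=[2-t_k]_+$. If $s_kq_k>0$, then $x_k\notin K$, and (H2) gives $\langle g_k,y_k-y^*\rangle\ge2-t_k=q_k$. Since the projection is nonexpansive and $s_k\le1$, we obtain for every $k$ the basic inequality
$$
\|y_{k+1}-y^*\|^2\le\|y_k-y^*\|^2-s_kq_k^2 .
$$
Therefore $\sum_ks_kq_k^2\le5\rho^2$.

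The logarithm is concave and is $2$-Lipschitz on $[\frac12,\infty)$. Using also $\ln(1+\frac1{2H})\ge\frac1{3H}$ and $(1-3q_k)^2\ge0$, we find
$$
\ln\frac{W_{k+1}}{W_k}\ge s_k\ln\Big(1+\frac{\psi(t_k)}{2H}\Big)\ge s_k\frac{1-3q_k}{3H}\ge s_k\frac{1-9q_k^2}{6H}.
$$
Summation and Lemma 3.1 yield
$$
\sum_{k=1}^Ts_k\le45\rho^2+6H\big(H+|\sigma|\ln(2T)\big).
$$
Together with (3.3) and (3.4), this gives $N(w,r)\le7H^2+448H\rho^2\ln(2T)/r^2$. Assertion (i) follows because $H^2\ge576\rho^2$.

(ii) Suppose that $\operatorname{dist}(z,K)\ge2$, and let $w$ be the unit vector in the direction of $z-\mathbb P_K(z)$. Then $\ell_w(z)\ge2$, so $\langle w,x_k-z\rangle+2\le\ell_w(x_k)$ for each $k$. By (2.1) and assertion (i),
$$
1\le\frac1T\sum_{k=1}^T\min\{[\ell_w(x_k)]_+,H\}=\frac1T\int_0^HN(w,r)\,dr\le\frac14+\frac{7H^3+4H^3\ln(2T)}T\le\frac14+\frac{11}{15}.
$$
This is a contradiction. ∎

## 4 Applications to quasi-convex optimization

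### 4.1 Upper bounds

One run of Algorithm 3.1 reaches the noise level. Two shorter runs reach twice that level: the first finds a thin set containing a nearly $\epsilon$-optimal point, and the second works inside this set.

**Theorem 4.1.** *Let $\delta>0$ and $R:=\max\{27,2D/\delta\}$. The following assertions hold with absolute implied constants and with all queries in $X$.*

(i) *A value-free method with $O(R^3\ln R)$ oracle calls returns $z\in X$ with $f(z)\le f^*+\epsilon+2L\delta^p$.*

(ii) *A value-free method with $O(R^2\ln^4R)$ oracle calls returns $z\in X$ with $f(z)\le f^*+2\epsilon+3L\delta^p$.*

*Proof.* Put $\Delta:=L\delta^p$. Take $\delta/2$ as the unit of length and place the origin in $X$. Then $X$ has diameter at most $R$, and $f$ changes by at most $\Delta$ over distance $2$. Condition (H1) holds with $Z=X$, $V=\{0\}$, $\rho=R$ and $H=24R$. By Lemma 2.1, (H2) holds with a minimizer as $y^*$ and with $K$ equal to
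$$
K_1:=\{x\in X:f(x)\le f^*+\epsilon+\Delta\}.
$$

(i) The hypothesis of Theorem 3.1(ii) holds for some $T=O(R^3\ln R)$. The output then lies within distance $2$ of $K_1$, which proves the assertion.

(ii) Put $r:=R^{2/3}$. First run Algorithm 3.1 with the preceding data and $T_1:=\lceil C_1R^2\rceil$. If the absolute constant $C_1$ is large enough, Theorem 3.1(i) gives
$$
N(w,r)\le7\cdot24^2R^2+24^3R^{5/3}\ln(2T_1)\le T_1/2\quad\text{for each }w\in\mathbf S. \tag{4.1}
$$
Move the origin to the arithmetic mean of these queries; this does not affect (4.1). Let $V$ now be spanned by the $d:=\min\{n,\lceil r\rceil\}$ leading eigenvectors of $T_1^{-1}\sum_kx_kx_k^\top$. This matrix has trace at most $R^2$, so
$$
\frac1{T_1}\sum_k\langle w,x_k\rangle^2\le\frac{R^2}{r}=r^2\quad\text{for each }w\in V^\perp\cap\mathbf S. \tag{4.2}
$$

We claim that $Z:=\{x\in X:\|\Pi x\|\le3r\}$ meets $K_1$. Otherwise, the compact convex set $\Pi K_1$ has distance greater than $3r$ from the origin. There is then $w\in V^\perp\cap\mathbf S$ with $\langle w,x\rangle<-3r$ on $K_1$. By (4.2) and Chebyshev's inequality, at least $3T_1/4$ queries satisfy $\langle w,x_k\rangle\ge-2r$. These queries have $\ell_w(x_k)\ge r$, contradicting (4.1).

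The set $Z$ is of type $(R,V,3r)$, with $H=O(R^{2/3}\ln R)$. By Lemma 2.1, (H2) holds on $Z$ with any $y^*\in Z\cap K_1$ and with $K$ equal to
$$
K_2:=\{x\in Z:f(x)\le f^*+2\epsilon+2\Delta\}.
$$
By Theorem 3.1(ii), a second run with $O(H^3\ln H)=O(R^2\ln^4R)$ queries returns a point within distance $2$ of $K_2$. ∎

### 4.2 Lower bounds

We use the resisting-oracle technique of Nemirovski and Yudin [9]. The construction gives a single sequence of answers that is valid for about $T^{1/3}$ objectives having no common approximate minimizer.

**Theorem 4.2.** *Let $\kappa\ge32$, $T\ge1$, $n\ge17T$ and $X=\mathbb B(0,D/2)$. For each value-free method with $T$ queries in $\mathbb R^n$, there exist a quasi-convex function $f$ satisfying (1.2) and valid oracle answers for which the output $z$ satisfies*
$$
f(z)-f^*\ge\epsilon+\min\Big\{\epsilon,\ \frac{LD^p}{256\,T^{p/3}}\Big\}.
$$

*Proof.* Rescale lengths and values so that $D=16$ and $L=2$. Then $\epsilon\le1$. Put
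$$
m:=\lceil T^{1/3}\rceil,\qquad \delta:=\min\{\epsilon^{1/p},1/(4m)\}.
$$
We select orthonormal vectors $a_1,b_1,\dots,a_{m^3},b_{m^3}$ during the run. The pair $a_t,b_t$ is chosen when $x_t$ is submitted, and is orthogonal to $x_1,\dots,x_t$. Pairs with $t>T$ are chosen at the end, orthogonal to all queries. This is possible since $T+2m^3\le17T$.

*The objectives.* Split $\{1,\dots,m^3\}$ into consecutive blocks $I_1,\dots,I_m$ of size $m^2$, and define the orthonormal vectors
$$
A_j:=\frac1m\sum_{t\in I_j}a_t,\qquad B_j:=\frac1m\sum_{t\in I_j}b_t .
$$
With $B_{m+1}:=0$, put
$$
\begin{aligned}
y_0&:=5B_1+m^{-1/2}\textstyle\sum_{j=1}^mB_j,& K_0&:=\{x:\textstyle\sum_{j=1}^m\langle B_j,x\rangle\ge1\},\\
y_j&:=5A_j+5B_{j+1}-B_j,& K_j&:=\{x:\langle B_j,x\rangle\le\delta\}\qquad(1\le j\le m).
\end{aligned}
$$
Then $y_j\in X$ and $\mathbb B(y_j,1)\subseteq K_j$ for $0\le j\le m$. Define
$$
f_j(x):=\min\{\|x-y_j\|^p,\epsilon\}+\min\{\operatorname{dist}(x,K_j),\delta\}^p .
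$$
Each $f_j$ satisfies (1.2) with $L=2$ and has minimum value $0$. Its sublevel sets are balls at levels in $[0,\epsilon)$, half-spaces at levels in $[\epsilon,\epsilon+\delta^p)$, and $\mathbb R^n$ at higher levels. Thus it is quasi-convex.

If $x\in K_j$, then $f_j(x)\le\epsilon$, so every vector belongs to $\partial^*_\epsilon f_j(x)$. For any $x$, the inequality $f_j(y)<f_j(x)-\epsilon$ implies $\|y-y_j\|<\delta$, because $\delta^p\le\epsilon$. Hence $g_t\in\mathbf S$ is a valid answer for all the $f_j$ provided that
$$
x_t\in K_j\quad\text{or}\quad\langle g_t,x_t-y_j\rangle\ge\delta,\qquad\text{for each }0\le j\le m. \tag{4.3}
$$

*The answers.* Let $t\in I_k$. The numbers $\beta_j:=\langle B_j,x_t\rangle$ do not depend on later choices, and they vanish for $j>k$. Thus (4.3) holds automatically for $j>k$. For $1\le j\le k$, put
$$
B_j^t:=\frac1m\sum_{s\in I_j,\ s\le t}b_s .
$$
This vector is already determined and equals $B_j$ when $j<k$. It satisfies $\langle B_j^t,x_t\rangle=\beta_j$ and $0<\langle B_j^t,B_j\rangle=\|B_j^t\|^2\le1$. We distinguish three cases.

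*Case 1: $\sum_{j<k}\beta_j\le3$.* Let $u:=a_t+b_t+\frac1m\sum_{j<k}B_j$ and answer $g_t:=-u/\|u\|$. We have $\|u\|\le2$ and $\langle u,x_t\rangle\le3/m$. The inner product of $u$ with each of $A_k,B_1,\dots,B_k$ is $1/m$, and its inner products with the other $A_j,B_j$ vanish. Hence $\langle u,y_j\rangle\ge4/m$ for $0\le j\le k$, and $\langle g_t,x_t-y_j\rangle\ge1/(2m)\ge\delta$.

*Case 2: $\sum_{j<k}\beta_j>3$ and $\beta_k<-2$.* Answer $g_t:=-B_k^t/\|B_k^t\|$. Since $\langle B_k^t,y_j\rangle\ge-1$ for each $j$, we obtain $\langle g_t,x_t-y_j\rangle\ge1\ge\delta$.

*Case 3: $\sum_{j<k}\beta_j>3$ and $\beta_k\ge-2$.* Here $x_t\in K_0$. If every $\beta_j\le\delta$, answer $g_t:=a_t$. Otherwise, let $i$ be the smallest index with $\beta_i>\delta$, and answer $g_t:=B_i^t/\|B_i^t\|$. For $j<i$, we have $x_t\in K_j$. For $j\ge i$, we have $\langle B_i^t,y_j\rangle\le0$, and so $\langle g_t,x_t-y_j\rangle\ge\beta_i>\delta$.

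Thus (4.3) holds in all cases.

*The output.* If $\operatorname{dist}(z,K_j)<\delta$ for every $j\ge1$, then $\sum_j\langle B_j,z\rangle<2m\delta\le\frac12$. This implies $\operatorname{dist}(z,K_0)>1/(2\sqrt m)\ge\delta$. Therefore $\operatorname{dist}(z,K_j)\ge\delta$ for some $j\in\{0,\dots,m\}$, and $f_j(z)=\epsilon+\delta^p$ for this $j$.

In the original units, $\delta^p$ becomes $\min\{\epsilon,\frac L2(D/(64m))^p\}$. The conclusion follows from $m\le2T^{1/3}$ and $p\le1$. ∎

*Proof of Theorem 1.1.* Theorem 4.2 gives (i). It also shows that the error can be at least $2\epsilon$ whenever $T\le(\kappa/256)^{3/p}$, which is the lower bound in (ii). The upper bounds follow from Theorem 4.1(i) with $4L\delta^p=(\lambda-1)\epsilon$, and from Theorem 4.1(ii) with $4L\delta^p=(\lambda-2)\epsilon$.

For the lower bound in (iii), we recall the construction of [9]. Let $n\ge2T+2$ and $X=\mathbb B(0,D/2)$, and write $x_{T+1}$ for the output. Choose orthonormal vectors $a_1,\dots,a_{T+1}$ successively, with $a_t$ orthogonal to $x_1,\dots,x_t$. Put
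$$
\varphi(x):=\max_{t\le T+1}\langle a_t,x\rangle,\qquad \gamma:=\frac{D}{2\sqrt{T+1}},\qquad f:=L[\varphi+\gamma]_+^p .
$$
At $x_t$, the maximum is attained by some $a_i$ with $i\le t$, and this vector is a valid answer. Moreover, $f$ vanishes at $-\gamma\sum_ta_t\in X$, while $f(x_{T+1})\ge L\gamma^p$. An error below $\lambda\epsilon$ therefore requires $T+1>\frac14(\kappa/\lambda)^{2/p}$. ∎

**Remark 4.1.** (i) The last construction remains valid when function values are supplied. Together with (1.3), it shows that the complexity with function values has order $\kappa^{2/p}$ for every fixed $\lambda>1$.

(ii) For fixed $\kappa\ge32$ and $T\to\infty$, Theorems 4.1(i) and 4.2 show that the optimal dimension-free excess over $f^*+\epsilon$ is $LD^pT^{-p/3}$ for value-free methods, up to a logarithmic factor.

(iii) Our results leave open the complexity of randomized methods, and whether the bounds of Theorem 4.1 can be attained in polynomial time.

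### 4.3 Inexact subgradient method

Finally, we show that neither the current iterate of Algorithm 1.1 nor the usual weighted average can replace the best iterate.

**Theorem 4.3.** *Let $\kappa\ge36$. There exists an instance of (1.1) with the following property. For every sequence $v_k\to0$ with $\sum_kv_k=\infty$, some run of Algorithm 1.1 satisfies*
$$
\limsup_{k\to\infty}f(x_k)-f^*\ge\frac{\kappa^{1/(1+p)}}5\,\epsilon,\qquad
\lim_{k\to\infty}f\Big(\frac{\sum_{i\le k}v_ix_i}{\sum_{i\le k}v_i}\Big)-f^*\ge\frac{\kappa^{1/(1+p)}}{200}\,\epsilon .
$$

*Proof.* Normalize $L=\epsilon=1$. Put $n:=\lfloor\kappa^{1/(1+p)}/3\rfloor$ and $r_1:=D/2$. Then $n\ge\max\{2,\kappa^{1/(1+p)}/5\}$ and $r_1\ge4n^{1+1/p}$. On $X:=\mathbb B(0,r_1)\subseteq\mathbb R^n$, consider
$$
f(x):=\max_{1\le j\le n}\min\{j,|x^{(j)}|^p\},
$$
where $x^{(j)}$ is the coordinate along the basis vector $e_j$. This function is quasi-convex, satisfies (1.2), and has $f^*=0$.

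Let $c:=2n^{1/p}$ and $r_{j+1}:=r_j-c\pi/2$, so that $r_n\ge r_1/5+c$. Let $\Gamma\subseteq X$ be the closed curve that goes straight from $0$ to $r_1e_1$, follows the spirals
$$
\gamma_j(\phi):=(r_j-c\phi)(\cos\phi\,e_j+\sin\phi\,e_{j+1}),\qquad0\le\phi\le\pi/2,\quad j=1,\dots,n-1,
$$
and returns straight from $r_ne_n$ to $0$.

We claim that, if $x\in\Gamma$ and $f(y)<f(x)-1$, then $\|\cdot-y\|$ is nonincreasing on the arc of length $1$ following $x$. Such a $y$ exists only if $f(x)>1$, which leaves two cases.

Suppose first that $x$ lies on $\gamma_j$. Then $f(y)<j$, so $|y^{(i)}|\le c/2$ for all $i\ge j$. On each $\gamma_i$ with $i\ge j$, the radius $r$ is at least $c$, and
$$
\langle\gamma_i',\gamma_i-y\rangle\le-cr+\sqrt{c^2+r^2}\;c/\sqrt2\le0 .
$$
The distance also decreases on the first unit of the final segment, since $r_n-1\ge c/2$.

Suppose next that $x=te_n$ with $t>1$. Then $|y^{(n)}|^p<t^p-1\le(t-1)^p$, so the distance decreases from $te_n$ to $(t-1)e_n$. This proves the claim. Expanding the squared distances shows that $x-x'\in\partial^*_\epsilon f(x)$ for every $x'$ on that arc.

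Start at $x_1=r_1e_1$. The answer $-e_1$ is valid there and leaves the iterate unchanged, so we use it until all remaining stepsizes are sufficiently small. Thereafter, let $x_{k+1}$ be the first point after $x_k$ on $\Gamma$ at distance $v_k$ from $x_k$. Arcs of any fixed length have diameters bounded away from zero. Hence the arcs between successive iterates have lengths at most $1$, and these lengths tend to zero. By the claim, $g_k:=(x_k-x_{k+1})/v_k$ is a valid answer.

Since $\sum_kv_k=\infty$, the iterates traverse $\Gamma$ infinitely often, and $\limsup_kf(x_k)=f(r_ne_n)=n$. The sums over each lap are Riemann sums with vanishing mesh, so the weighted averages converge to the arclength barycenter $\bar x$ of $\Gamma$. The curve has nonnegative coordinates and length at most $3nr_1$. Its final segment alone gives
$$
\bar x^{(n)}\ge\frac{r_n^2/2}{3nr_1}\ge\frac{r_1}{150n}\ge\frac{n^{1/p}}{40}.
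$$
Thus $f(\bar x)\ge n/40$, which completes the proof. ∎

## References

[1] M. Ajtai, V. Feldman, A. Hassidim and J. Nelson, Sorting and selection with imprecise comparisons, *ACM Trans. Algorithms* 12 (2016).

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz, Agnostic online learning, *Proc. COLT*, 2009.

[3] J. Dunagan and S. Vempala, Optimal outlier removal in high-dimensional spaces, *J. Comput. System Sci.* 68 (2004), 335–373.

[4] Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth, Using and combining predictors that specialize, *Proc. STOC*, 1997.

[5] M. Gösgens and B. P. G. Van Parys, Subgradient methods for nonsmooth convex functions with adversarial errors, arXiv:2510.03072.

[6] Y. Hu, J. Li and C. K. W. Yu, Convergence rates of subgradient methods for quasi-convex optimization problems, arXiv:1910.10879.

[7] Y. Hu, X. Yang and C.-K. Sim, Inexact subgradient methods for quasi-convex optimization problems, *European J. Oper. Res.* 240 (2015), 315–327.

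[8] K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.* 90 (2001), 1–25.

[9] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] K. Scheinberg and Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867.

[11] Y. Takezawa and E. Gorbunov, Last-iterate convergence rate of normalized gradient descent under Hölder smoothness, arXiv:2610.06070.

[12] V. Vovk, A. Takemura and G. Shafer, Defensive forecasting, *Proc. AISTATS*, 2005.

[13] M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
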